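# Exact convergence rates of safeguarded self-adaptive CQ algorithms for the split feasibility problem with multiple output sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine the convergence rates of two self-adaptive relaxed CQ algorithms of Taddele, Kumam, Sunthrayuth and Gebrie for consistent split feasibility problems with multiple output sets in Hilbert spaces. Their step-size contains a constant $\beta>0$ that prevents division by zero. We show that this safeguard, however small, dictates the rate. If the half-space relaxation of the input set is accurate up to a constant factor, every run of the unanchored algorithm either converges linearly or has error at least a multiple of $n^{-1/2}$. Slow runs exist unless the output constraints are redundant. If the output relaxations are also accurate to second order, the normalized error of every slow run has a limit in $(0,\infty]$, and we identify the worst limit for each problem. No regularity of the intersection is assumed. For the Halpern-type algorithm, under the same accuracy assumptions and explicit conditions on the parameters, the residual is $O(\alpha_n^{1/3})$ if and only if a Lagrange multiplier exists. The rescaled residual vector then converges strongly to the multiplier of least norm. The constant $6$ in our condition on the anchoring parameters $\alpha_n$ cannot be increased.

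**Keywords** Split feasibility problem with multiple output sets · Relaxed CQ algorithm · Self-adaptive step-size · Exact convergence rate · Lagrange multiplier

**Mathematics Subject Classification** 47J25 · 65K10 · 90C25

## 1 Introduction

Let $H,H_1,\dots,H_N$ be real Hilbert spaces, let $A_i:H\to H_i$ be bounded linear operators, not all zero, and let $C\subset H$ and $Q_i\subset H_i$ be closed convex sets. The *split feasibility problem with multiple output sets* (SFPMOS) of Reich, Truong and Mai [1] asks for a point of

$$\Omega:=C\cap\bigcap_{i=1}^N A_i^{-1}(Q_i).\tag{1}$$

We always assume $\Omega\ne\emptyset$. For $N=1$ this is the split feasibility problem of Censor and Elfving [2], whose standard solver is Byrne's CQ algorithm [3].

In 2004, Yang [4] treated level sets $C=\{c\le0\}$ and $Q_i=\{q_i\le0\}$, where $c$ and $q_i$ are continuous convex functions whose subdifferentials are bounded on bounded sets. We work in this setting. At the iterate $x_n$, the sets are replaced by

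$$C_n:=\{x:c(x_n)\le\langle\xi_n,x_n-x\rangle\},\qquad Q_i^n:=\{y:q_i(A_ix_n)\le\langle\eta_i^n,A_ix_n-y\rangle\},\tag{2}$$

with $\xi_n\in\partial c(x_n)$ and $\eta_i^n\in\partial q_i(A_ix_n)$. Later, López et al. [5] removed the need for operator norms by means of a Polyak-type step-size.

Taddele et al. [6] combined these ideas for the SFPMOS. Fix weights $\vartheta_i>0$ and give $Y:=H_1\times\dots\times H_N$ the inner product $\sum_i\vartheta_i\langle y_i,y_i'\rangle$. Put $Ax:=(A_ix)_i$, $L:=\|A\|$, $Q:=\prod_iQ_i$, and

$$e_n:=(I-P_{C_n})x_n,\qquad r_n:=\big((I-P_{Q_i^n})A_ix_n\big)_i .$$

Their basic step is

$$y_n:=x_n-\rho_1^ne_n-\tau_nA^*r_n,\qquad \tau_n:=\frac{\rho_2^n\|r_n\|^2}{\max\{\|A^*r_n\|,\beta\}^2},\tag{3}$$

where $\beta>0$ and $\rho_1^n,\rho_2^n\in[\underline\rho,\overline\rho]\subset(0,1)$. They proved weak convergence for $x_{n+1}=y_n$ and strong convergence for the Halpern-type scheme $x_{n+1}=\alpha_nu+(1-\alpha_n)y_n$, without rates.

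Write $d_S$ for the distance to a set $S$. The *residual* and the *error-bound constant* of (1) are

$$h(x):=d_Q(Ax),\qquad \sigma_*:=\inf_{z\in C\setminus\Omega}\frac{h(z)}{d_\Omega(z)}.\tag{4}$$

Under error bounds of this kind, CQ algorithms without the safeguard $\beta$ converge linearly [7, 8]. Barros et al. [9] recently obtained upper bounds for Halpern iterations under Hölder error bounds, including $d_\Omega(x_n)=O(\alpha_n)$ in the linearly regular case. They require a decrease of squared distances that is quadratic in the residual, and (3) does not have this property in general. Exact sublinear asymptotics are known for alternating projections between special sets [10, 11]. A safeguard like $\beta$ appears in the stochastic Polyak method of Oikonomou and Loizou [12], who prove upper bounds.

An important feature of (3) is that the maximum eventually equals $\beta$. From then on, the correction towards $C$ is linear in its residual, while the correction towards the output sets is cubic. This leads to the following question.

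*Question:* What does the safeguard do to the speed of these algorithms? Is there an exact asymptotic law that holds for arbitrary convex sets?

We answer this under two assumptions, (A1) and (A2) below, on the accuracy of the half-spaces (2). They concern each set separately. Both hold for exact projections onto arbitrary closed convex sets. For constant $\rho_2^n=\rho$, our results are as follows.

- Under (A1), a run of $x_{n+1}=y_n$ has no rate between linear and $n^{-1/2}$ (Theorem 1).
- Under (A1) and (A2), every run that is not linearly convergent satisfies
$$n\tau_n\to\frac1{2\sigma^2},\qquad \sqrt n\,\|x_n-p\|\to\frac{\beta}{\sigma^2\sqrt{2\rho}}$$
for some $\sigma\in[0,L]$. Here $p$ is the weak limit and $1/0=\infty$. The infimum of $\sigma$ over these runs is exactly $\sigma_*$ (Theorem 2 and Corollary 1).
- Let $\alpha_n$ decrease to $0$ with
$$\limsup_{n\to\infty}\Big(\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\Big)<6.\tag{5}$$
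Under (A1) and (A2), the Halpern-type scheme has $h(x_n)=O(\alpha_n^{1/3})$ exactly when the problem of projecting $u$ onto $\Omega$ has a Lagrange multiplier. In that case $\tau_nr_n/\alpha_n$ converges strongly to the multiplier of least norm (Theorems 3 and 4).

Several of our tools come from earlier work. The comparison of discrete schemes with subgradient flows follows [13, 14], and the link between slopes and error bounds is studied in [15]. Polyak steps are viewed as gradient steps on a squared gap in [16]. Reading multipliers off penalty terms is classical [17]. Testing against an earlier iterate is an idea of [18]. A condition of the form (5), with $2$ in place of $6$, is used in [9] to normalize recursions by powers of $\alpha_n$.

Section 2 collects the tools, and Section 3 proves the rates. Section 4 applies them to the generalized split feasibility problem. Section 5 gives examples, including the sharpness of (5).

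## 2 Preliminaries

The function $h$ is convex and $L$-Lipschitz, and $\Omega=\{z\in C:h(z)=0\}$. Hence $h\le Ld_\Omega$. We write $N_S$ for the normal cone and $\iota_S$ for the indicator function of $S$. The letter $K$ denotes positive constants that may change from line to line.

Let $f$ be one of $c,q_1,\dots,q_N$, let $S=\{f\le0\}$, and let $\xi\in\partial f(x)$. The distance from $x$ to the corresponding half-space is $\delta_f(x,\xi):=f(x)/\|\xi\|$ if $x\notin S$, and $0$ otherwise. It never exceeds $d_S(x)$.

**Definition 1** We use the following assumptions, for all choices of subgradients.

**(A1)** On each bounded set there is $\theta\in(0,1]$ such that $\delta_c\ge\theta d_C$.

**(A2)** For each $i$, on each bounded set there is $K$ such that $d_{Q_i}\le\delta_{q_i}+K\delta_{q_i}^2$.

**Lemma 1** *Assumption (A1) holds if $c=d_C$ or $\inf c<0$. Assumption (A2) holds if, for each $i$, either $q_i=d_{Q_i}$, or $\inf q_i<0$ and $q_i$ has a gradient that is Lipschitz on bounded sets.*

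*Proof* If $f=d_S$, then $\delta_f=d_S$. Now let $f(x^\circ)<0$, and let $x\notin S$ range over a bounded set. Convexity on the segment $[x^\circ,x]$ gives $d_S(x)\le f(x)\|x-x^\circ\|/|f(x^\circ)|$. Since the subgradients are bounded, $\delta_f\ge\theta d_S$.

Suppose also that $\nabla f$ is Lipschitz on bounded sets. Put $\bar x=P_Sx$ and $d=\|x-\bar x\|$. Then $f(\bar x)=0$, the vector $x-\bar x$ is a positive multiple of $\nabla f(\bar x)$, and $\|\nabla f(\bar x)\|\ge|f(x^\circ)|/\|\bar x-x^\circ\|\ge1/K$. Therefore

$$f(x)\ge d\,\|\nabla f(\bar x)\|,\qquad \|\nabla f(x)\|\le(1+Kd)\|\nabla f(\bar x)\|.$$

It follows that $d\le\delta_f(1+Kd)\le\delta_f+K\delta_f^2/\theta$. □

Let $F:=h+\iota_C$. For $z\in C$, let $|\partial F|(z)$ be the least norm of an element of $\partial F(z)$. Then $|\partial F|(z)\le L$, and the subgradient inequality gives

$$h(z)\le|\partial F|(z)\,d_\Omega(z).\tag{6}$$

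**Lemma 2** ([19, Theorems 3.1 and 3.2]) *For each $z\in C$ there is a unique Lipschitz curve $\zeta:[0,\infty)\to C$, the flow from $z$, with $\zeta(0)=z$ and $-\zeta'\in\partial F(\zeta)$ almost everywhere. The function $\varphi=h\circ\zeta$ is convex and nonincreasing. The right derivatives satisfy*

$$-\varphi'(t)=\|\zeta'(t)\|^2=|\partial F|(\zeta(t))^2\qquad(t\ge0).$$

Integrating the subgradient inequality along the flow yields

$$\|\zeta(t+s)-y\|^2\le\|\zeta(t)-y\|^2+2s\big(h(y)-\varphi(t+s)\big)\qquad(y\in C,\ s,t\ge0).\tag{7}$$

**Definition 2** For $u\in H$ and $p=P_\Omega u$, the set of *Lagrange multipliers* is

$$\Lambda:=\{\lambda\in N_Q(Ap):u-p-A^*\lambda\in N_C(p)\}.$$

Put $\kappa:=\inf_{\lambda\in\Lambda}\|\lambda\|\in[0,\infty]$. If $\Lambda\neq\emptyset$, let $\lambda^*$ be the element of least norm of this closed convex set.

Note that $\kappa=0$ if and only if $P_Cu\in\Omega$.

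**Lemma 3** *For $\lambda\in\Lambda$ and $z\in C$,*

$$\langle u-p,z-p\rangle\le\langle\lambda,(I-P_Q)Az\rangle.\tag{8}$$

*Moreover, $\kappa$ is the least $k\in[0,\infty]$ such that $\langle u-p,z-p\rangle\le kh(z)$ for all $z\in C\setminus\Omega$.*

*Proof* Adding $\langle u-p-A^*\lambda,z-p\rangle\le0$ and $\langle\lambda,P_QAz-Ap\rangle\le0$ gives (8). Hence $k=\kappa$ is admissible. Conversely, let a finite $k$ be admissible. The inequality also holds on $\Omega$, since $p=P_\Omega u$. Thus

$$u-p\in\partial(kh+\iota_C)(p)=kA^*\partial d_Q(Ap)+N_C(p),$$

where the sum and chain rules apply because $d_Q$ is continuous. As $\partial d_Q(Ap)$ is the intersection of $N_Q(Ap)$ with the unit ball, $\kappa\le k$. □

**Lemma 4** ([6, Theorem 1 and its proof; Theorem 2])

1. *If $x_{n+1}=y_n$, then $\|x_n-z\|$ is nonincreasing for every $z\in\Omega$, $e_n\to0$, $r_n\to0$, and $x_n\rightharpoonup p$ for some $p\in\Omega$.*
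2. *If $x_{n+1}=\alpha_nu+(1-\alpha_n)y_n$, where $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then $x_n\to P_\Omega u$.*

## 3 The convergence rates of the iterative algorithms for solving SFPMOS

For convenience, we set

$$z_n:=P_Cx_n,\quad d_n:=d_C(x_n),\quad h_n:=h(x_n),\quad R_n:=\|r_n\|,\quad s_n:=\tau_nR_n,\quad \gamma_n:=\rho_2^n/\beta^2.$$

Then $\|e_n\|\le d_n$, $R_n\le h_n$ and $s_n\le\gamma_nR_n^3$. Once $LR_n\le\beta$, we have $\tau_n=\gamma_nR_n^2$. Along a bounded sequence, (A2) gives

$$R_n\le h_n\le R_n+KR_n^2.\tag{9}$$

**Lemma 5** *For every $z\in C$,*

$$\|y_n-z\|^2\le\|x_n-z\|^2+2s_n\big(h(z)-R_n\big)+2L^2s_n^2.\tag{10}$$

*If (A1) holds and $\{x_n\}$ lies in a bounded set, there is $\omega\in(0,1)$, depending on that set, such that*

$$\|y_n-x_n\|\le d_n+Ls_n,\qquad d_C(y_n)\le\omega d_n+Ls_n.\tag{11}$$

*Proof* Since $C\subset C_n$ and $Q_i\subset Q_i^n$, the projection inequality gives $\langle e_n,x_n-z\rangle\ge\|e_n\|^2$ and

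$$\langle r_n,Ax_n-Az\rangle=\langle r_n,Ax_n-P_QAz\rangle+\langle r_n,P_QAz-Az\rangle\ge R_n^2-R_nh(z).$$

Expand $\|y_n-z\|^2$ and use $\|y_n-x_n\|^2\le2\rho_1^n\|e_n\|^2+2L^2s_n^2$ to obtain (10). The first part of (11) is immediate. The second follows from

$$\|x_n-\rho_1^ne_n-z_n\|^2\le d_n^2-\rho_1^n\|e_n\|^2\le(1-\underline\rho\,\theta^2)d_n^2.\qquad\square$$

### 3.1 Rates for the weakly convergent algorithm

> **Algorithm 1** ([6, Algorithm 1]) Choose $x_0\in H$. Given $x_n$, compute $y_n$ by (3) and set $x_{n+1}=y_n$.

In this subsection, $p$ is the weak limit of $\{x_n\}$.

**Theorem 1** *Assume (A1). Each sequence generated by Algorithm 1 satisfies exactly one of the following:*

(a) *$\|x_n-p\|=O(\mu^n)$ for some $\mu\in(0,1)$;*

(b) *$\liminf_n\sqrt n\,h(x_n)>0$, and hence $\liminf_n\sqrt n\,d_\Omega(x_n)>0$.*

*Each $p^*\in\Omega$ has a neighbourhood in which every starting point $x_0\in C\setminus\Omega$ gives (b). In particular, (a) holds for all starting points if and only if $\Omega=C$.*

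*Proof* The iterates stay in any ball that is centred in $\Omega$ and contains $x_0$. Take $\omega$ for such a ball, and put

$$\mu:=\frac{1+\omega}2,\qquad D:=\frac{2L}{\beta^2(1-\omega)}.$$

Since $Ls_n\le(\mu-\omega)Dh_n^3$, (11) gives

$$d_{n+1}\le\mu\max\{d_n,Dh_n^3\},\qquad\|x_{n+1}-x_n\|\le2\max\{d_n,Dh_n^3\}.\tag{12}$$

Call $n$ *tight* if $d_n\le Dh_n^3$. Choose $h_*>0$ with $(1-2LDh_*^2)^3\ge\mu$.

If $n$ is tight and $h_n\le h_*$, then (12) gives $h_{n+1}\ge h_n(1-2LDh_n^2)$. So $h_{n+1}^3\ge\mu h_n^3$, and $n+1$ is tight. If moreover $h_n>0$, then $h_{n+1}>0$ and $h_{n+1}^{-2}\le h_n^{-2}+K$.

By Lemma 4 and (A1), $d_n\to0$ and $\|x_{n+1}-x_n\|\to0$. Thus, if $n$ is large and $h_n>h_*$, then $h_{n+1}\ge h_*/2$ and $n+1$ is again tight. Only two cases remain.

*Case 1: No large index is tight.* By (12), $d_n=O(\mu^n)$ and $\|x_{n+1}-x_n\|=O(\mu^n)$. This gives (a).

*Case 2: Every large index is tight.* If $h_n=0$ for a tight index, then $x_n\in\Omega$ and the sequence is constant from then on, so (a) holds. Otherwise the estimates above give $h_{n+1}^{-2}\le h_n^{-2}+K$ for all large $n$, which implies (b).

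The alternatives exclude each other because $h_n\le L\|x_n-p\|$.

Next, take the constants for the unit ball around $p^*$. Let $x_0\in C\setminus\Omega$ satisfy $\|x_0-p^*\|\le\min\{1,h_*/L\}$. Then $h_n\le h_*$ for all $n$, and the index $0$ is tight. By induction, every index is tight and $h_n>0$, so (b) holds.

If $z\in C\setminus\Omega$, such starting points exist on the segment from $P_\Omega z$ to $z$. If $\Omega=C$, then (b) would give $0<h_n\le Ld_n\le LDh_n^3$ for large $n$, with $h_n\to0$. This is impossible. □

We now find the exact asymptotics in case (b). Put $\Gamma_n:=\sum_{j<n}\gamma_j$.

**Theorem 2** *Assume (A1) and (A2), and let $\{x_n\}$ be generated by Algorithm 1 and satisfy (b). Then the limit*

$$\sigma:=\lim_{n\to\infty}\frac{h(x_n)}{d_\Omega(x_n)}\in[0,L]$$

*exists and, with $1/0=\infty$,*

$$\sqrt{2\Gamma_n}\,h(x_n)\to\frac1\sigma,\qquad \sqrt{2\Gamma_n}\,d_\Omega(x_n)\to\frac1{\sigma^2},\qquad\sqrt{2\Gamma_n}\,\|x_n-p\|\to\frac1{\sigma^2}.\tag{13}$$

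*In particular, $x_n\to p$ strongly if $\sigma>0$. The infimum of $\sigma$ over all starting points that give (b) equals $\sigma_*$.*

*Proof* By (9), $h_n\to0$. The proof of Theorem 1 therefore provides $m_0$ such that every $n\ge m_0$ is tight and satisfies $0<h_n\le\bar h$, where $\bar h$ is as small as we wish. The required smallness of $\bar h$ and all constants below depend only on the data, on $\beta$ and $\underline\rho$, and on a ball containing the iterates. For $n\ge m_0$, (9) and (12) give

$$s_n=\gamma_nR_n^3,\qquad K^{-1}h_n^3\le s_n\le Kh_n^3,\qquad d_n+d_{n+1}+\|x_{n+1}-x_n\|\le Ks_n.\tag{14}$$

Put $t_n:=\sum_{j<n}s_j$.

*Step 1: Comparison with the flow.* Fix $m\ge m_0$. Let $\zeta$ be the flow from $z_m$, and write $\zeta_j=\zeta(t_j-t_m)$. Apply (7) with $y=z_{j+1}$, and use $\|\zeta_{j+1}-\zeta_j\|\le Ls_j$ to replace $z_{j+1}$ by $x_{j+1}$. This gives

$$\|\zeta_{j+1}-x_{j+1}\|^2\le\|\zeta_j-x_{j+1}\|^2+2s_j\big(h(z_{j+1})-h(\zeta_{j+1})+Ld_{j+1}\big).$$

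By (10) with $z=\zeta_j$,

$$\|\zeta_j-x_{j+1}\|^2\le\|\zeta_j-x_j\|^2+2s_j\big(h(\zeta_j)-R_j+L^2s_j\big).$$

Here $h(\zeta_j)-h(\zeta_{j+1})\le L^2s_j$ by Lemma 2, and $h(z_{j+1})-R_j\le Kh_j^2$ by (9) and (14). Adding and summing over $j$, we obtain

$$\|x_n-\zeta(t_n-t_m)\|^2\le d_m^2+K\sum_{j=m}^{n-1}s_jh_j^2.\tag{15}$$

*Step 2: The secant slopes converge.* Given $m_k$, put $g_k:=h_{m_k}$, and let $m_{k+1}$ be the first $n$ with $t_n-t_{m_k}\ge g_k^{6/5}$. By (14), for $n\ge m_k$,

$$\|x_n-x_{m_k}\|+|h_n-g_k|\le Kg_k^{6/5}\quad\text{as long as}\quad t_n-t_{m_k}\le5g_k^{6/5}.\tag{16}$$

In this range $s_n$ is comparable to $g_k^3$, so $m_{k+1}$ is finite. For small $\bar h$, the lengths $\Delta_k:=t_{m_{k+1}}-t_{m_k}$ satisfy

$$g_k^{6/5}\le\Delta_k\le2g_k^{6/5},\qquad\tfrac12g_k^{6/5}\le\Delta_{k+1}\le3g_k^{6/5}.$$

Let $\zeta^k$ be the flow from $z_{m_k}$, and let $\varphi_k=h\circ\zeta^k$. By (15) and (16),

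$$\|x_n-\zeta^k(t_n-t_{m_k})\|\le Kg_k^{8/5}\qquad(m_k\le n\le m_{k+2}).\tag{17}$$

Define

$$\Sigma_k:=\frac{g_k-g_{k+1}}{\Delta_k},\qquad\Sigma_k':=\frac{\varphi_k(0)-\varphi_k(\Delta_k)}{\Delta_k}\in[0,L^2].$$

By (17), $|\Sigma_k-\Sigma_k'|\le Kg_k^{2/5}$. Likewise, $\Sigma_{k+1}$ is within $Kg_k^{2/5}$ of the mean rate of decrease of $\varphi_k$ on $[\Delta_k,\Delta_k+\Delta_{k+1}]$. That rate is at most $\Sigma_k'$, because $\varphi_k$ is convex. Hence

$$\Sigma_{k+1}\le\Sigma_k+K_0g_k^{2/5}.$$

The errors in this inequality need not be summable, so we compensate for them. Fix $\delta>0$ and put $U_k:=\Sigma_k+5K_0g_k^{1/5}/\delta$. If $\Sigma_k\ge\delta$, concavity gives

$$g_k^{1/5}-g_{k+1}^{1/5}\ge\tfrac15g_k^{-4/5}\Sigma_k\Delta_k\ge\tfrac\delta5g_k^{2/5},$$

so $U_{k+1}\le U_k$. If $\Sigma_k<\delta$, then $U_{k+1}\le\delta+K_\delta g_k^{1/5}$. By induction,

$$\Sigma_l\le\max\{\Sigma_k,\delta\}+K_\delta\sup_{i\ge k}g_i^{1/5}\qquad(l\ge k).\tag{18}$$

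Thus $\limsup\Sigma_k\le\max\{\liminf\Sigma_k,\delta\}$ for every $\delta>0$. Since $\liminf\Sigma_k\ge0$, both $\Sigma_k$ and $\Sigma'_k$ converge to some $\sigma^2$ with $\sigma\in[0,L]$. Step 4 will identify this $\sigma$ with the one in the statement.

*Step 3: The residual.* By (9), (14) and (16),

$$\Gamma_{m_{k+1}}-\Gamma_{m_k}=\sum_{m_k\le n<m_{k+1}}\frac{s_n}{R_n^3}=(1+o(1))\frac{\Delta_k}{g_k^3},\qquad g_{k+1}^{-2}-g_k^{-2}=(2+o(1))\frac{\Sigma_k\Delta_k}{g_k^3}.$$

The Stolz–Cesàro theorem gives $1/(\Gamma_{m_k}g_k^2)\to2\sigma^2$. Since $\Gamma_n$ increases and (16) holds, the first limit in (13) follows along all indices.

*Step 4: The error.* Let $\hat z_k=\zeta^k(\Delta_k)$. By Lemma 2, $|\partial F|(\hat z_k)^2\le\Sigma_k'$. For $m_k\le n\le m_{k+1}$, (16) and (17) give $\|x_n-\hat z_k\|=o(h_n)$. Applying (6) at $\hat z_k$, we obtain

$$h_n\le(\sigma+o(1))\,d_\Omega(x_n).\tag{19}$$

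If $\sigma=0$, this and Step 3 prove the asserted limits. Let $\sigma>0$. By Lemma 2 and the Cauchy–Schwarz inequality, $\|\hat z_k-z_{m_k}\|\le\Delta_k\sqrt{\Sigma_k'}$. Hence (17) gives

$$\|x_{m_{k+1}}-x_{m_k}\|\le(\sigma+o(1))\Delta_k=(\sigma^{-1}+o(1))(g_k-g_{k+1}).$$

Summing and using (16), we get, uniformly in $n'>n$,

$$\|x_n-x_{n'}\|\le\sigma^{-1}(h_n-h_{n'})+o(h_n).\tag{20}$$

So $\{x_n\}$ converges strongly, and $d_\Omega(x_n)\le\|x_n-p\|\le(\sigma^{-1}+o(1))h_n$. With (19) and Step 3, this proves (13) and identifies $\sigma$.

*Step 5: The infimum.* Since $d_n=o(h_n)$, we have $h(z_n)/d_\Omega(z_n)\to\sigma$. Thus $\sigma\ge\sigma_*$.

Conversely, let $\sigma'>\sigma_*$, and choose $z\in C\setminus\Omega$ with $h(z)<\sigma'd_\Omega(z)$. Put $p^*=P_\Omega z$. For $t\in(0,1)$, the point $z^t=p^*+t(z-p^*)$ satisfies the same strict inequality, because $h(z^t)\le th(z)$ and $d_\Omega(z^t)=td_\Omega(z)$.

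The flow from $z^t$ contains a point $x_0\notin\Omega$ with $|\partial F|(x_0)<\sigma'$. Otherwise, by Lemma 2, it would reach $\Omega$ in finite time along a path of length at most $h(z^t)/\sigma'<d_\Omega(z^t)$. By (7), $\|x_0-p^*\|\le t\|z-p^*\|$.

For small $t$, the proof of Theorem 1 shows that the run from $x_0$ satisfies (b). It also shows that we may take $m_0=0$ and $\bar h=Lt\|z-p^*\|$, with constants independent of $t$. Now $\Sigma_0'\le|\partial F|(x_0)^2<\sigma'^2$. So (18), with $\delta=\sigma'^2$, gives $\sigma^2\le\sigma'^2+Kt^{1/5}$. Let $t\downarrow0$, and then $\sigma'\downarrow\sigma_*$. □

**Corollary 1** *In Theorem 2, suppose that $\rho_2^n\to\rho$. Then*

$$n\tau_n\to\frac1{2\sigma^2},\qquad\sqrt n\,\|x_n-p\|\to\frac{\beta}{\sigma^2\sqrt{2\rho}}.$$

*If $\sigma>0$, extrapolation removes the leading error term: $\|(2x_{4n}-x_n)-p\|=o(n^{-1/2})$.*

*Proof* The limits follow from $\Gamma_n\sim\rho n/\beta^2$ and $\tau_n\sim\gamma_nh_n^2$. If $\sigma>0$, then (13) and (20) show that $\|x_{4n}-p\|$ and $\|x_{4n}-x_n\|$ are both at most $(\frac12+o(1))\|x_n-p\|$. Now use

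$$\|2x_{4n}-x_n-p\|^2=2\|x_{4n}-p\|^2+2\|x_{4n}-x_n\|^2-\|x_n-p\|^2.\qquad\square$$

**Remark 1** The limit of $n\tau_n$ involves $\beta$ and $\rho$ only through $\sigma$. Also, in case (b), (12) gives $\|x_{n+1}-x_n\|\le2DL^3d_\Omega(x_n)^3$ for large $n$. A stopping test $\|x_{n+1}-x_n\|<\varepsilon$ is therefore passed while the error is still of order at least $\varepsilon^{1/3}$.

### 3.2 Rates for the strongly convergent algorithm

> **Algorithm 2** ([6, Algorithm 3]) Choose $u,x_0\in H$ and $\alpha_n\in(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Given $x_n$, compute $y_n$ by (3) and set $x_{n+1}=\alpha_nu+(1-\alpha_n)y_n$.

In this subsection, $p=P_\Omega u$ and $v:=u-p$. By Lemma 4, $x_n\to p$. Hence $y_n\to p$, and $h_n,d_n,s_n\to0$. We shall use the identity

$$\tfrac12\|x_{n+1}-z\|^2=\tfrac12\|y_n-z\|^2+\alpha_n\langle u-y_n,y_n-z\rangle+\tfrac12\alpha_n^2\|u-y_n\|^2.\tag{21}$$

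Our first result needs neither (A1) nor (A2).

**Theorem 3** *Every sequence generated by Algorithm 2 satisfies*

$$\liminf_{n\to\infty}\frac{\sum_{j<n}\gamma_jh(x_j)^3}{\sum_{j<n}\alpha_j}\ge\kappa.$$

*Consequently, $h(x_n)=O(\alpha_n^{1/3})$ is impossible if $\Lambda=\emptyset$. If $P_Cu\notin\Omega$, then $\sum_n\|x_n-p\|^3=\infty$ for every admissible choice of $\{\alpha_n\}$.*

*Proof* Fix $z\in C\setminus\Omega$. By (10) and (21),

$$\tfrac12\|x_{n+1}-z\|^2\le\tfrac12\|x_n-z\|^2+s_n\big(h(z)+o(1)\big)-\alpha_n\big(\langle v,z-p\rangle+o(1)\big).$$

Sum this inequality and use $s_n\le\gamma_nh_n^3$ and $\sum\alpha_n=\infty$. The lower limit in the statement is then at least $\langle v,z-p\rangle/h(z)$. Lemma 3 proves the first claim. The others follow from $h_n\le L\|x_n-p\|$ and the fact that $\kappa>0$ when $P_Cu\notin\Omega$. □

**Theorem 4** *Assume (A1), (A2) and $\Lambda\ne\emptyset$. Let $\{\alpha_n\}$ be nonincreasing and satisfy (5), and let $\rho_2^n=\rho+O(\alpha_n^{1/3})$. Then every sequence generated by Algorithm 2 satisfies*

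$$\frac{\tau_nr_n}{\alpha_n}\to\lambda^*\ \text{ strongly},\qquad \frac{h(x_n)}{\alpha_n^{1/3}}\to\Big(\frac{\beta^2\|\lambda^*\|}{\rho}\Big)^{1/3}.$$

*Moreover, $d_C(x_n)=O(\alpha_n)$ and $\|x_n-p\|=o(\alpha_n^{1/6})$.*

*Proof* All estimates are for large indices. Put

$$\gamma:=\rho/\beta^2,\qquad\ell:=(\kappa/\gamma)^{1/3},\qquad\varepsilon_n:=\alpha_n^{1/3},\qquad a_n:=h_n/\varepsilon_n.$$

Choose $\nu\in(3,6)$ with $1/\alpha_{n+1}-1/\alpha_n\le\nu$. Then

$$1\le\alpha_n/\alpha_{n+1}\le1+\nu\alpha_n,\qquad1\le\varepsilon_n/\varepsilon_{n+1}\le1+\nu\alpha_n/3.\tag{22}$$

*Step 1: Distance to $C$.* Let $b_n:=h_n^3+\alpha_n$. By (11), there is $K_0$ such that

$$d_{n+1}\le\omega d_n+K_0b_n,\qquad\|x_{n+1}-x_n\|\le d_n+K_0b_n.$$

Since $h_n^3-h_{n+1}^3\le3Lh_n^2\|x_{n+1}-x_n\|$, (22) gives $b_{n+1}\ge b_n-o(1)(d_n+b_n)$. With $D'=4K_0/(1-\omega)$ and $\mu=(1+\omega)/2$, it follows that

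$$d_{n+1}-D'b_{n+1}\le\mu(d_n-D'b_n).$$

As $\alpha_n\ge1/(Kn)$, we have $\mu^n=o(b_n)$. Therefore

$$d_n+\|y_n-x_n\|\le Kb_n\le K\alpha_n(1+a_n)^3.\tag{23}$$

*Step 2: An energy inequality.* Define

$$E_n(x):=\tfrac12\|x-u\|^2-\tfrac12\|p-u\|^2+\frac{\gamma}{4\alpha_n}h(x)^4+\tfrac34\kappa\ell\varepsilon_n,\qquad J_n:=\frac{E_n(z_n)}{\varepsilon_n}.$$

Let $\Psi(t):=\frac\gamma4t^4-\kappa t+\frac34\kappa\ell$. This polynomial is nonnegative and vanishes only at $\ell$. We have

$$E_n(x)=\varepsilon_n\Psi\big(h(x)/\varepsilon_n\big)+\big[\kappa h(x)-\langle v,x-p\rangle\big]+\tfrac12\|x-p\|^2.\tag{24}$$

By Lemma 3, all three terms are nonnegative on $C$. Our aim is to prove $J_n\to0$.

By (23), $|h(z_n)-h_n|=o(\varepsilon_n+h_n)$. So (24) gives $(1+a_n)^4\le K(1+J_n)$. Since $\varepsilon_n(1+a_n)\to0$, we deduce

$$\varepsilon_n(1+a_n)^5=o(1+J_n),\qquad d_n/\varepsilon_n=o(1+J_n).\tag{25}$$

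Let $z$ lie in a fixed bounded subset of $C$, with $h(z)\le M\varepsilon_n$. By (9), the assumption on $\rho_2^n$, and the convexity of $t^4$,

$$s_n\big(h(z)-R_n\big)\le\frac\gamma4\big(h(z)^4-h_n^4\big)+K_M\alpha_n\varepsilon_n^2(1+a_n)^5.$$

By (23), replacing $y_n$ by $x_n$ in the inner product of (21) costs $O(b_n^2)$. The terms containing $s_n^2$ and $\alpha_n^2$ are also $O(b_n^2)$. Furthermore,

$$b_n^2\le K\alpha_n\varepsilon_n^2(1+a_n)^5,\qquad|E_n(x_n)-E_n(z_n)|\le K(1+a_n)^3d_n\le K\varepsilon_n^2(1+a_n)^5.$$

Combine these estimates with (10), (21) and the identity

$$2\langle u-x_n,x_n-z\rangle=\|u-z\|^2-\|u-x_n\|^2-\|x_n-z\|^2.$$

We obtain

$$\tfrac12\|x_{n+1}-z\|^2\le\tfrac{1-\alpha_n}2\|x_n-z\|^2+\alpha_n\Big[E_n(z)-E_n(z_n)+K_M\varepsilon_n^2(1+a_n)^5\Big].\tag{26}$$

*Step 3: The energy is small somewhere in every window.* Fix $\delta>0$. If $\kappa=0$, put $w=0$. Otherwise, by Lemma 3, choose $z\in C\setminus\Omega$ such that $w:=\ell(z-p)/h(z)$ satisfies $\langle v,w\rangle\ge\kappa\ell-\delta$. The points $p_n:=p+\varepsilon_nw$ lie in $C$ and satisfy

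$$h(p_n)\le\ell\varepsilon_n,\qquad E_n(p_n)\le(\delta+o(1))\varepsilon_n,\qquad\|p_{n+1}-p_n\|=O(\alpha_n\varepsilon_n).$$

Put $W_n:=\|x_n-p_n\|^2/(2\varepsilon_n)$. By (24) and (25), $W_n\le J_n+o(1+J_n)$.

Apply (26) with $z=p_n$. Since $x_{n+1}-p_n\to0$, moving from $p_n$ to $p_{n+1}$ costs $o(\alpha_n\varepsilon_n)$. Using (22) and (25), we get

$$W_{n+1}\le W_n+\alpha_n\big[(\nu/3-1)W_n-J_n+\delta+o(1+J_n)\big].$$

Let $\chi:=(6-\nu)/9\in(0,1/3)$, so that $\nu/3-1=-\chi+(1-2\chi)$. Bounding $(1-2\chi)W_n$ in terms of $J_n$ gives

$$W_{n+1}\le(1-\chi\alpha_n)W_n-\chi\alpha_nJ_n+2\delta\alpha_n.\tag{27}$$

In particular, $\limsup W_n\le2\delta/\chi$.

Fix $\Delta\in(0,1]$. For $i\le n$ put $T_i:=\sum_{l=i}^{n-1}\alpha_l$, and let $I_n:=\{i\le n:T_i\le\Delta\}$. Then $\min I_n\to\infty$ and $\sum_{i\in I_n}\alpha_i\to\Delta$. By (22), $\varepsilon_n\le\varepsilon_i\le e^2\varepsilon_n$ on $I_n$. Summing (27) over $I_n$ shows that

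$$\limsup_n\min_{i\in I_n}J_i\le\frac{4\delta}{\chi^2\Delta}.$$

Since $\delta$ is arbitrary,

$$\min_{i\in I_n}E_i(z_i)=o(\varepsilon_n).\tag{28}$$

*Step 4: The energy is small at the last index.* Write $\varepsilon=\varepsilon_n$. By (24), there is $M$ such that $h(z_i)\le M\varepsilon$ whenever $i\in I_n$ and $E_i(z_i)\le2\varepsilon$. Put $K_1=3\gamma M^4/2$. If $h(z)\le M\varepsilon$, then

$$E_{i+1}(z)-E_i(z)\le\tfrac14\gamma\nu M^4\varepsilon^4\le K_1\varepsilon\alpha_i\qquad(i\in I_n).$$

Take $\Delta\le1/K_1$, and let $m$ minimize $E_i(z_i)+K_1\varepsilon T_i$ over $I_n$. By (28), the minimum is at most $(K_1\Delta+o(1))\varepsilon\le2\varepsilon$. Hence $h(z_m)\le M\varepsilon$ and $J_m\le2$. So $a_m$ is bounded, and $d_m=O(\varepsilon^3)$ by (23). For $m\le i\le n$, the choice of $m$ gives

$$E_i(z_m)\le E_m(z_m)+K_1\varepsilon(T_m-T_i)\le E_i(z_i).$$

Thus (26), with $z=z_m$, reduces to

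$$\|x_{i+1}-z_m\|^2\le\|x_i-z_m\|^2+K\alpha_i\varepsilon^2(1+a_i)^5.$$

As long as $\|x_i-z_m\|\le\varepsilon$, we have $a_i\le M+L$. By induction, there is $K_2$, independent of $\Delta$ and $n$, such that for $\Delta\le1/K_2$ and large $n$,

$$\|x_i-z_m\|^2\le K_2\Delta\varepsilon^2\qquad(m\le i\le n).$$

It follows that $\|z_n-z_m\|\le\sqrt{K_2\Delta}\,\varepsilon$. On the segment $[z_m,z_n]$ we have $h\le(M+L)\varepsilon$, so $E_n$ is Lipschitz there with a constant independent of $n$ and $\Delta$. Therefore

$$E_n(z_n)\le E_m(z_m)+K_1\varepsilon T_m+K\sqrt\Delta\,\varepsilon\le\big(K_1\Delta+K\sqrt\Delta+o(1)\big)\varepsilon.$$

Letting $n\to\infty$ and then $\Delta\downarrow0$ proves $J_n\to0$.

*Step 5: Conclusion.* By (23) and (24), we now have

$$d_n=O(\alpha_n),\qquad h_n/\varepsilon_n\to\ell,\qquad\|x_n-p\|^2=o(\varepsilon_n),\qquad\langle v,z_n-p\rangle/\varepsilon_n\to\kappa\ell.$$

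If $\kappa=0$, then $\|\tau_nr_n\|/\alpha_n\le\gamma_na_n^3\to0$, as required.

Let $\kappa>0$ and $\bar r_n:=(I-P_Q)Ax_n$. Then $\|\bar r_n\|/\varepsilon_n\to\ell$. By (8) and $d_n=o(\varepsilon_n)$, we also have $\liminf\langle\lambda^*,\bar r_n\rangle/\varepsilon_n\ge\kappa\ell$. These two facts imply $\bar r_n/\varepsilon_n\to\ell\lambda^*/\kappa$ strongly.

The projection inequality gives $\langle r_n,\bar r_n\rangle\ge R_n^2$. Hence $\|r_n-\bar r_n\|^2\le h_n^2-R_n^2=o(\varepsilon_n^2)$ by (9). Finally,

$$\frac{\tau_nr_n}{\alpha_n}=\gamma_n\Big(\frac{R_n}{\varepsilon_n}\Big)^2\frac{r_n}{\varepsilon_n}\to\frac{\gamma\ell^3}{\kappa}\lambda^*=\lambda^*.\qquad\square$$

## 4 Application to the generalized split feasibility problem

Reich and Tuyen [20] considered closed convex sets $C_1,\dots,C_{N+1}$ in a chain of spaces joined by bounded linear maps $B_1,\dots,B_N$. They asked for $x\in C_1$ with $B_i\cdots B_1x\in C_{i+1}$ for all $i$. This is (1) with $C=C_1$, $Q_i=C_{i+1}$ and $A_i=B_i\cdots B_1$, so the results of Section 3 apply. For polyhedral data, all the limits are finite.

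**Theorem 5** *Let the spaces be finite-dimensional and the sets $C_i$ polyhedral, with $\emptyset\ne\Omega\ne C_1$. Use exact projections and $\rho_2^n\equiv\rho$. Then $\sigma_*>0$, and the following hold.*

1. *For each run of Algorithm 1, either the convergence is linear or $\sqrt n\,\|x_n-p\|$ has a finite positive limit. The supremum of these limits is $\beta/(\sigma_*^2\sqrt{2\rho})$.*
2. *If $P_{C_1}u\notin\Omega$ and $\{\alpha_n\}$ is as in Theorem 4, then Algorithm 2 satisfies $\tau_nr_n/\alpha_n\to\lambda^*$ and $K^{-1}\alpha_n^{1/3}\le d_\Omega(x_n)\le K\alpha_n^{1/3}$ for large $n$.*

*Proof* Hoffman's error bound [21] gives $\sigma_*>0$. Part 1 then follows from Theorems 1 and 2 and Corollary 1. For $z\in C_1$,

$$\langle u-p,z-p\rangle\le\langle u-p,z-P_\Omega z\rangle\le\|u-p\|\,h(z)/\sigma_*.$$

So $0<\kappa<\infty$ by Lemma 3. Apply Theorem 4 together with $h_n/L\le d_\Omega(x_n)\le d_n+h(z_n)/\sigma_*$. □

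## 5 Examples

In all three examples, $C=H$, $c=0$, $\vartheta_i=1$, $\rho_2^n\equiv\rho$ and $\gamma=\rho/\beta^2$.

**Example 1** (The constant $\sigma$ for linear equations) Let $N=1$, let $A$ be compact and injective, and take $Q=\{Ap\}$ and $q=d_Q$. The Volterra operator of [6, Example 3] is one such $A$. Algorithm 1 reads

$$x_{n+1}-p=(I-\tau_nA^*A)(x_n-p).$$

Every index is tight, so a run that does not terminate satisfies (b). Hence $\tau_n\to0$ and $\sum\tau_n=\infty$.

Expand the error in an orthonormal eigenbasis of $A^*A$. Only finitely many components are annihilated by a factor $I-\tau_nA^*A$. Among the remaining nonzero components, those with smaller singular values dominate in the limit. Thus $\sigma$ is the infimum of the singular values that remain present. If $x_0-p$ has infinitely many nonzero components, then $\sigma=0$ and $\sqrt n\,\|x_n-p\|\to\infty$.

**Example 2** (Assumption (A2) cannot be dropped from Theorem 2) Let $N=1$, $H=H_1=\mathbb R$, $A=I$ and $\psi(s)=(2+\sin s)/4$. Put $q(y)=0$ for $y\le0$, and

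$$q(y)=\exp\int_1^y\frac{ds}{s\,\psi(\log s)}\qquad(y>0).$$

For $y>0$ we have $q/q'=y\psi(\log y)$, whose derivative is less than $1$. Hence $q''>0$ there. Also $q(y)\le y^{4/3}$ on $(0,1]$, so $q$ is convex and continuously differentiable on $\mathbb R$.

For $x_0>0$, Algorithm 1 produces $x_n\downarrow0$ with

$$x_{n+1}^{-2}-x_n^{-2}=2\gamma\,\psi(\log x_n)^3+o(1).$$

So $nx_n^2$ stays between two positive constants. Suppose that it converges. Averaging the last identity over $n\le j\le tn$ and letting $t\downarrow1$ shows that $\psi(\log x_n)$ converges. This is impossible, because $\log x_n\to-\infty$ with increments tending to $0$.

**Example 3** (The constant $6$ in (5) cannot be increased) Let $\alpha_n=a/(n+1)$ with $0<a<1/6$, so that $1/\alpha_{n+1}-1/\alpha_n=1/a>6$. Choose $t>0$ with $a(1+t)<1/6$.

In $\mathbb R^2$, take $N=2$, $A_1=A_2=I$, $Q_1=\{x:x^{(1)}\le0\}$, and let $Q_2$ be the unit disc centred at $o=(-1,0)$. Use exact projections, the anchor $u=(t,0)$, and a starting point with $x_0^{(2)}\ne0$. Then $p=0$ and $\lambda^*=\big((t/2,0),(t/2,0)\big)$.

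The two components of $r_n$ have a nonnegative inner product, so $\tau_n\le\rho<1$. Algorithm 2 gives

$$x_{n+1}^{(2)}=(1-\alpha_n)\Big(1-\frac{\tau_nd_{Q_2}(x_n)}{\max\{1,\|x_n-o\|\}}\Big)x_n^{(2)}\ne0.$$

Suppose that $\tau_nr_n/\alpha_n\to\lambda^*$. Then $h_n=O(n^{-1/3})$, $x_n^{(1)}>0$ for large $n$, and $\tau_nd_{Q_2}(x_n)/\alpha_n\to t/2$. The recursion yields $|x_n^{(2)}|\ge n^{-a(1+t)}$ for large $n$. Consequently,

$$h_n\ge d_{Q_2}(x_n)\ge\tfrac13\big(x_n^{(2)}\big)^2\ge\tfrac13n^{-2a(1+t)}.$$

This contradicts $h_n=O(n^{-1/3})$. So Theorem 4 fails if $6$ is replaced by any larger constant. We do not decide the case in which the upper limit in (5) equals $6$.
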